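# Adam Is Exponentially Faster Than SGD for Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2022) proved that unmodified Adam converges when $\beta_2$ is large, at a rate comparable to that of SGD. They left open whether it can be proved faster. We establish an exponential worst-case advantage on a standard family of nonconvex problems: maximizing the value of a finite Markov decision process (MDP) over softmax policies.

We show that Adam, with a sufficiently small $\epsilon$, reaches a globally near-optimal policy in polynomially many steps in two settings. The first is every two-action MDP with exploring starts, under shuffled or sampled gradients, any $\beta_1$, and large $\beta_2$. The second is every MDP with an entropy bonus, under exact gradients and any $\beta_1\le\beta_2$, including the default values.

In contrast, we construct two-action MDPs on which SGD needs exponentially many steps, with or without momentum and a small entropy bonus. The same holds for AMSGrad and AdaBound when their preconditioners lie in a prescribed polynomial range. Without the bonus, small-stepsize Adam with any fixed $\beta_1\le\beta_2$ is also exponentially slow, and this includes sign descent. Increasing $\beta_2$ alone can therefore move Adam from exponential to polynomial time. The reason is an invariant of its moving average: with two actions, neither probability can fall far below Adam's denominator.

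## 1 Introduction

Adam (Kingma and Ba, 2015) is the usual optimizer for training problems of the form

$$\min_\theta\; f(\theta)=\frac1n\sum_{i=1}^n f_i(\theta).\tag{1}$$

Reddi et al. (2018) showed that its moving average of squared gradients can cause divergence. AMSGrad (Reddi et al., 2018) and AdaBound (Luo et al., 2019) repair this by preventing the denominator from decaying. Zhang et al. (2022) then showed that no repair is needed if $\beta_2$ is chosen after the problem class.

Their guarantee does not explain why one should prefer Adam. It promises a small gradient, which SGD delivers as quickly. But a small gradient may only mean that training has reached a plateau, and the time spent on plateaus can dominate everything else.

Policy optimization isolates this issue. Here $-f_i$ is the expected reward of a softmax policy on the $i$-th batch of start states. Gradient ascent converges to the global optimum (Agarwal et al., 2021), but it can take exponential time (Li et al., 2023). The known remedies use the structure of the problem, for example through the natural gradient or a log-barrier. This leads to our question:

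> *Can unmodified Adam solve, in polynomial time, a whole class of nonconvex problems on which SGD needs exponential time?*

We show that it can.

- **Large $\beta_2$ gives polynomial time.** On every two-action MDP with exploring starts, the last iterate of Adam is near-optimal at every state after polynomially many steps. Gradients may be shuffled or sampled, and no regularizer is used (Theorem 3.1).
- **An entropy bonus allows every $\beta_1\le\beta_2$.** With exact gradients, Adam then solves MDPs with any number of actions. The dependence on how rarely a state is visited is only polylogarithmic (Theorem 3.2).
- **SGD and the repaired variants need exponential time.** This holds for every diagonal preconditioner confined to a prescribed polynomial range (Proposition 3.3).
- **There is a transition in $\beta_2$.** Without the bonus, Adam with fixed $\beta_2$ and a small stepsize needs exponential time (Proposition 3.4). On the same MDP and with the same stepsize, a larger $\beta_2$ gives polynomial time.

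## 2 Preliminaries

### 2.1 Review of Adam and Policy Optimization

We write Adam as an ascent method for $J=-f$. All operations are coordinatewise, and $0/0=0$.

> **Algorithm 1 (Adam).** Given $\theta_1,m_0,v_0$, for $t=1,2,\dots$ obtain an estimate $g_t$ of $\nabla J(\theta_t)$ and set
> $$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,$$
> $$u_t=\frac{m_t}{\sqrt{v_t}+\epsilon},\qquad \theta_{t+1}=\theta_t+\eta u_t.$$

All hyperparameters are constant during a run. As in Zhang et al. (2022), the initialization replaces bias correction. With exact gradients we take $m_0=g_1$ and $v_0=g_1^2$ unless stated otherwise.

An MDP has finite sets $\mathcal S$ of states and $\mathcal A$ of actions, rewards $r(s,a)\ge0$, and transition probabilities $P(s'|s,a)$. These may sum to less than one, and the missing mass ends the episode.

**Assumption 2.1.** There is an integer $H\ge1$ such that, from every state and under every history-dependent policy, the expected number of steps is at most $H$ and the expected total reward is at most $1$.

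After rescaling rewards, this covers finite-horizon MDPs and discounted MDPs with $H=\lceil1/(1-\gamma)\rceil$.

The policy is $\pi_\theta(a|s)\propto e^{\theta(s,a)}$. Fix an entropy weight $0\le\tau\le1/(H\log|\mathcal A|)$. Let $V_\theta(s)$ be the expected sum of $r-\tau\log\pi_\theta$ over an episode from $s$, and let $V^*$ be its optimal value. Put

$$Q_\theta=r+PV_\theta,\qquad A_\theta=Q_\theta-\tau\log\pi_\theta-V_\theta .$$

Both $V_\theta$ and $Q_\theta$ lie in $[0,2]$, and in $[0,1]$ when $\tau=0$.

For a start distribution $\mu$, the objective is $J(\theta)=\sum_s\mu(s)V_\theta(s)$. Let $\rho_\theta(s)\ge\mu(s)$ be the expected number of visits to $s$. Differentiating the Bellman equation gives the policy gradient formula

$$\frac{\partial J}{\partial\theta(s,a)}=\rho_\theta(s)\,\pi_\theta(a|s)\,A_\theta(s,a),\qquad \sum_a\pi_\theta(a|s)A_\theta(s,a)=0.\tag{2}$$

We write $\mu_{\min}=\min_s\mu(s)$. We write $\rho_{\min}=\min_s\rho_0(s)$ for the smallest visitation under the uniform policy.

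When $\mathcal A=\{0,1\}$, define at each state

$$x=\theta(s,1)-\theta(s,0),\qquad w=\pi(1|s)\pi(0|s),\qquad q=Q(s,1)-Q(s,0).$$

The two partial derivatives in (2) are then $\pm w\rho(q-\tau x)$. For $\tau=0$ we allow the following estimates.

**Assumption 2.2.** At every state, $g_t(s,1)=-g_t(s,0)=w_t\hat c_t$, where $|\hat c_t|\le G$ for some $G\ge H$. One of the following holds.

- **(a) Shuffling.** $\hat c_t=c_{i_t}(\theta_t)$, where $\frac1n\sum_ic_i=\rho q$ and each $c_i$ is $G$-Lipschitz in the sup norm. Each epoch of $n$ steps uses every index once, in any order.
- **(b) Sampling.** $\mathbb E[\hat c_t\mid\text{past}]=\rho_tq_t$. In this case we set $n=1$.

The initial moments satisfy $m_0(s,1)=-m_0(s,0)$, $v_0(s,1)=v_0(s,0)$, $m_0^2\le v_0$, and $0<v_{\min}\le v_0\le G^2w_1^2$.

Case (a) contains (1) with batches of start states, with $G=O(H^2)$. For an example of (b), suppose episodes always have at most $H$ steps and reward at most $1$. Run one episode, roll out both actions at each visit to $s$, and add up the differences of the returns. This gives $G=H$. The uniform policy with $m_0=0$ and $v_0=G^2/16$ is an admissible initialization.

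### 2.2 Related Works

**Adam versus SGD.** Shi et al. (2021) and Zhang et al. (2022, 2026) prove convergence to critical points, or to their neighborhood, for large $\beta_2$. Advantages over SGD are known under non-uniform smoothness (Wang et al., 2024), in $\ell_\infty$ geometry (Xie et al., 2025), and in the dependence on the failure probability (Jin et al., 2026).

Vaswani et al. (2026) analyze sign descent and deterministic Adam under non-uniform smoothness and gradient domination. For softmax policies, the domination constant involves the probability of the optimal action along the run (Mei et al., 2020). This can be exponentially small, so such conditions alone do not give polynomial time.

Adam's advantage is often attributed to its resemblance to sign descent (Balles and Hennig, 2018; Kunstner et al., 2023). Theorem 3.2 uses this resemblance, whereas Theorem 3.1 cannot be explained by it. The view of a decaying $v_t$ as an exponentially growing stepsize appears in Bai et al. (2026). We also use the bound on average update size of Xie and Li (2024).

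**Policy gradients.** The natural policy gradient converges in polynomial time (Agarwal et al., 2021; Cen et al., 2022), with much better exponents than ours. It explicitly removes the factor $\rho\pi$ from (2), whereas Adam sees only the gradient.

Li et al. (2023) prove a doubly exponential lower bound for gradient ascent with three actions and a uniform start. We borrow their idea of a chain in which each state delays the next. Our bound is singly exponential, but it needs only two actions and allows momentum, preconditioning and entropy. We know of no earlier polynomial-time global guarantee for Adam on general MDPs.

### 2.3 The Importance and Difficulties of Going Beyond Critical Points

By (2), every nearly deterministic policy has a small gradient, however poor its value. Moreover, an optimal action can look bad until later states have been learned, so a correct gradient step may lower its probability.

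The algorithm must undo this damage once the advantage changes sign. There can be of order $H$ successive reversals. If each recovery takes even a fixed fraction of the elapsed time, the total is exponential in $H$. A polynomial bound therefore requires that recovery be much faster than decline.

## 3 Main Results

### 3.1 Convergence Results

**Theorem 3.1.** *Consider any two-action MDP under Assumptions 2.1 and 2.2, with $\tau=0$ and $\mu_{\min}>0$. Fix $\beta_1\in[0,1)$ and $\delta\in(0,1)$. There are numbers $M$ and $B$ that depend only on*

$$H,\quad G,\quad n,\quad \frac1{\mu_{\min}},\quad \frac1\delta,\quad \frac1{1-\beta_1},\quad \log\frac{G^2}{v_{\min}},$$

*and are bounded by a universal polynomial in them, such that the following holds. If*

$$0<1-\beta_2\le\frac1B,\qquad \eta=M(1-\beta_2),\qquad 0\le\epsilon\le e^{-B},$$

*then, after a predetermined number $T=O\big(H\log(4/\delta)\log M/(1-\beta_2)\big)$ of steps,*

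$$V_{\theta_{T+1}}(s)\ge V^*(s)-\delta\quad\text{for every state }s.$$

*This holds always under shuffling, and with probability at least $1-\delta$ under sampling.*

**Remark 1: the choice of $\beta_2$.** Taking $1-\beta_2=1/B$ gives polynomial time. The important quantity is the ratio $M=\eta/(1-\beta_2)$. It compares the speed at which logits move with the speed at which Adam forgets.

**Remark 2: more actions.** A hierarchical softmax chooses an action through a binary tree of two-way decisions. This turns any MDP into a two-action MDP with horizon $H\lceil\log_2|\mathcal A|\rceil$. Theorem 3.1 applies when the start distribution also covers the tree nodes. The next theorem treats the ordinary softmax.

**Theorem 3.2.** *Consider any MDP under Assumption 2.1, with $\tau>0$ and $\rho_{\min}>0$. Use exact gradients, any $0\le\beta_1\le\beta_2<1$, and $\|\theta_1\|_\infty\le1/\tau$. Fix $\delta\in(0,1)$. There is a number $B\ge1$, given by a universal polynomial in*

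$$H,\quad|\mathcal A|,\quad\frac1\tau,\quad\frac1\delta,\quad\frac1{1-\beta_2},\quad\log\frac{2H}{\rho_{\min}},$$

*such that the following holds. If $0<\epsilon\le e^{-B}$ and $0<\eta\le1/(B\log(1/\epsilon))$, then $V_{\theta_{T+1}}\ge V^*-\delta$ at every state, for a predetermined $T=O\big(H|\mathcal A|\log(4/\delta)/(\tau\eta)\big)$.*

**Remark 3: exploration and regularization.** Theorem 3.2 needs no exploring starts. For generating $H$ tokens from one prompt, there are exponentially many states, but $\log(1/\rho_{\min})\le H\log|\mathcal A|$. Choosing $\tau=\delta/(H\log|\mathcal A|)$ gives a $2\delta$-optimal policy for the unregularized problem.

### 3.2 Exponential Lower Bounds

Fix integers $N,K\ge2$. Put $\Delta=1/(2N)$ and $\alpha=c_0/(N^2K^4)$, where $c_0\le1/2000$ is a small absolute constant. The MDP $\mathcal M(N,K)$ is given by the following table, with all rewards multiplied by $\alpha^4$.

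| State | Action 0 | Action 1 | Start weight |
|---|---|---|---|
| $s_1$ | reward $\Delta$, stop | reward $1$, stop | $\alpha$ |
| $s_k$, $2\le k\le N$ | reward $k\Delta$, stop | go to $s_{k-1}$ | $\alpha$ |
| $\bar s_k$, $2\le k\le N$ | go to $s_k$ | reward $\Delta-3\alpha$, go to $s_{k-1}$ | $1$ |

Initially action 1 has probability $\alpha/2$ at $s_1$ and $\alpha$ elsewhere. The horizon is $N+1$. All start probabilities, initial action probabilities and nonzero rewards are at least $1/\mathrm{poly}(N,K)$.

Call a policy *stuck* if $V_\theta(s_N)\le\frac23V^*(s_N)$. Its error at $s_N$ is then at least $\alpha^4/3$.

**Proposition 3.3.** *On $\mathcal M(N,K)$ with $0\le\tau\le\alpha^9$, consider any method*

$$\theta_{t+1}=\theta_t+\eta_t\,\Gamma_t\circ m_t .$$

*Here $m_t$ is the momentum of the exact gradients with $\beta_1\le1-1/K$, the stepsize satisfies $0\le\eta_t\le1$, and the entries of $\Gamma_t$ lie in $[1/K,K]$. Both $\eta_t$ and $\Gamma_t$ may be chosen adaptively. Then $\theta_t$ is stuck for all $t\le2^N$.*

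This covers SGD with momentum and AdaBound with bounds in $[1/K,K]$. It also covers AMSGrad with $v_0=1$ and $\epsilon=0$, or with $v_0\le1$ and $\epsilon\in[1/K,1]$.

**Remark 4: larger stepsizes do not help SGD.** Take $K$ to be a large multiple of $N$, and let $\tau=0$. If a nonincreasing stepsize schedule starts above $K$, then SGD needs $2^N$ steps on a fixed two-state MDP (Appendix A). So the separation persists when such a schedule is tuned after the problem class is fixed.

**Proposition 3.4.** *Run Adam on $\mathcal M(N,K)$ with exact gradients, $\tau=\epsilon=0$, $\beta_1\le\beta_2<1$, and $\eta\le\alpha^6(1-\beta_2)^{3/2}$. Let $U=\sqrt{(1-\beta_1)/(1-\beta_2)}$. Then $\theta_t$ is stuck for all $t\le(1+\frac1{2U})^{N-1}$.*

**Remark 5: the transition.** Fix $\beta_1=0.9$ and a sufficiently small $\eta=1/\mathrm{poly}(N)$. On $\mathcal M(N,2)$, the choice $\beta_2=0.999$ needs at least $1.05^{N-1}$ steps. The choice $\beta_2=1-\eta/M$ needs $\mathrm{poly}(N)$ steps.

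## 4 Reconciling Our Results with Zhang et al. (2022)

The two pictures agree once the goal of the optimization is specified.

**Case I: the goal is a small gradient.** Let $\tau=0$, and let the $f_i$ correspond to batches of start states. By (2), their partial derivatives share a common sign. Hence $\sum_i\|\nabla f_i\|_2^2\le\|\sum_i\nabla f_i\|_2^2$, which is the strong growth condition of Zhang et al. (2022). Both Adam and SGD drive the gradient to zero. This does not prevent a policy from being stuck.

**Case II: the goal is a near-optimal value.** Now the methods differ.

| Setting | Method | Worst-case number of steps |
|---|---|---|
| Two actions, $\tau=0$ | Adam, large $\beta_2$ | polynomial |
| Two actions, $\tau=0$ | Adam, fixed $\beta_2$ and small $\eta$ | exponential |
| Any actions, $\tau>0$ | Adam, any $\beta_1\le\beta_2$ | polynomial |
| Two actions, $\tau$ zero or small | methods of Proposition 3.3 | exponential |

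Theorem 3.1 allows $v_0=1$ and $\epsilon=0$ on $\mathcal M(N,K)$, by taking $G=4/\alpha$. With these settings, replacing $v_t$ by its running maximum changes polynomial time into exponential time.

Proposition 3.3 also covers Adam with $\epsilon\in[1/K,1]$, so $\epsilon$ cannot be held fixed in either theorem. This supports the emphasis of Zhang et al. (2022) on analyses that allow $\epsilon=0$.

## 5 Proof Ideas for the Convergence Results

We divide the run into rounds of equal length. We show that each round achieves at least one approximate step of value iteration. Three issues arise.

**Issue I: recovery from saturation.** A small probability makes the numerator of Adam small. The denominator could remain much larger and freeze the coordinate.

**Issue II: steps in the wrong direction.** Noise, momentum, and the correlation between $m_t$ and $v_t$ all destroy monotone policy improvement.

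**Issue III: a common drift.** With three or more actions, several logits can rise together and leave a good action behind.

**Solution to Issue I.** For two actions we prove the pathwise invariant

$$\sqrt{v_{t-1}}\le24MG\,w_t .$$

Since $\sqrt{v_t}$ decays no faster than $\beta_2^{t/2}$, the depth of a logit grows at rate $O(1-\beta_2)$. Once the advantage reverses, a wait of $O(\log M/(1-\beta_2))$ steps removes the factor $M$. The logit then returns at a rate proportional to $\eta=M(1-\beta_2)$. For large $M$, recovery is much faster than decline. Sign descent moves equally fast in both directions.

**Solution to Issue II.** The sequence $\log(v_t/\beta_2^t)$ is nondecreasing, and its total increase over the run does not grow as $\beta_2\to1$. So $v_t$ is almost constant on all but a few short blocks. On the remaining blocks, noise and momentum average out.

**Solution to Issue III.** The entropy bonus gives a neglected action a positive advantage, so its logit rises at speed almost $\eta$. No logit can sustain a higher speed. At every step at least one logit in each state fails to rise, so the neglected action catches up.

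## 6 Conclusions

Unmodified Adam solves broad classes of MDPs in polynomial time, while SGD needs exponential time. Without regularization, both too little memory (sign descent) and permanent memory (AMSGrad) can destroy this guarantee.

The results have limits. The polynomials are large, and $\epsilon$ must be far below its default value. Assumption 2.2 excludes estimators that sample a single action, such as REINFORCE. The ordinary softmax with three or more actions and no entropy bonus remains open.

## Appendix Organization

Appendix A proves Proposition 3.3 and Remark 4. Appendix B collects lemmas. Appendix C proves Theorem 3.1, and Appendix D proves Theorem 3.2 and Proposition 3.4.

Throughout, $b=1-\beta_2$, norms are sup norms, and $O(\cdot)$ hides absolute constants.

## A Proof of Proposition 3.3

In this appendix, $q$ is computed from the unscaled rewards and without entropy. Let $Z\in[1,2N]$ be the total start weight. Put $\tilde\rho=Z\rho\le2N$ and $c=\tilde\rho q$.

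Let $x_k,p_k$ be the logit and the probability of action 1 at $s_k$. Let $y_k,z_k$ be the same quantities at $\bar s_k$. Write $q_k=q(s_k)\in[-1,1]$ and $E_k=p_kq_k$. The unscaled value of $s_k$ is $k\Delta+E_k$, so

$$q_1=1-\Delta,\qquad q_k=E_{k-1}-\Delta,\qquad q(\bar s_k)=E_{k-1}-E_k-3\alpha.\tag{3}$$

Let $T_k$ be the first time that $p_k>\alpha$. Before $T_N$,

$$V(s_N)\le\alpha^4(\tfrac12+\alpha)+\tau(N+1)\le\tfrac23\alpha^4\le\tfrac23V^*(s_N).$$

It therefore suffices to prove $T_N>2^N$. Suppose otherwise, and consider only times $t\le2^N$.

**Step 1: momentum and entropy are small errors.** Suppose all logits so far satisfy $|x|\le1/\alpha$. Then

$$g_t(s,1)=\frac{\alpha^4}{Z}\,w_t\big(c_t+O(N\alpha^4)\big),$$

and every logit moves by $O(K\alpha^4)$ per step.

Episodes have at most $N+1$ steps, so $c$ is $O(N^2)$-Lipschitz in the logits. Also $\log w$ is $1$-Lipschitz in $x$. The momentum is a geometric average with mean lag at most $K$. Replacing past gradients by the current one therefore changes the bracket by $O(N^2K^2\alpha^4)$. With $h_t=2\eta_t\alpha^4/(ZK)$, we obtain

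$$x_{t+1}-x_t=h_t\kappa_tw_t(c_t+e_t),\qquad \kappa_t\in[1,K^2],\quad|e_t|\le\alpha^2 .$$

Define $\varphi(x)=e^x-e^{-x}+2x$ and $\psi(y)=y-e^{-y}$. Their derivatives are $1/w$ and $1/z$, respectively. By the mean value theorem,

$$\begin{aligned}\varphi(x_{t+1})-\varphi(x_t)&=h_t\kappa'_t\,(c_t+e_t),\\ \psi(y_{t+1})-\psi(y_t)&=h_t\kappa''_t\,(1-z_t)(c_t+e_t),\end{aligned}\qquad \kappa'_t,\kappa''_t\in[\tfrac12,2K^2].\tag{4}$$

The first identity holds at every state, and it shows that $\varphi$ changes by at most $1$ per step. Thus $e^{|x_t|}\le3/\alpha+2^N+1$. The bound $|x_t|\le1/\alpha$ follows by induction.

**Step 2: $E_k\ge-\alpha$ at all times.** We prove this by induction on $k$, together with the claim that $E_k$ is nondecreasing once it exceeds $\alpha$.

Since $\tilde\rho(s_k)\ge\alpha$, the logit $x_k$ moves weakly in the direction of $q_k$ whenever $|q_k|\ge\alpha$. This settles $k=1$.

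For $k\ge2$, the hypothesis and (3) show that $q_k$ is nondecreasing once it exceeds $\alpha-\Delta$. Until $q_k$ first exceeds $-\alpha$, we have $p_k\le\alpha$. Afterwards $q_k>-\alpha$ forever. In both cases $E_k\ge-\alpha$. If $E_k>\alpha$, then $q_k>\alpha$, so both $q_k$ and $p_k$ are nondecreasing from then on.

**Step 3: decline under heavy traffic.** For $t<T_{k-1}$ we have $|E_{k-1}|\le\alpha$, and hence $q_k\le\alpha-\Delta$. So $p_k$ does not increase, and $T_k>T_{k-1}$. By (3), $q(\bar s_k)\le-\alpha$, so $z_k\le\alpha$. Therefore

$$c_t(s_k)+e_t\le-\Delta/2\qquad(t<T_{k-1}).\tag{5}$$

The same facts at level $k+1$ give $p_{k+1},z_{k+1}\le\alpha$ for $t<T_k$. Now

$$\tilde\rho(s_k)=\alpha+(1-z_k)+z_{k+1}+p_{k+1}\tilde\rho(s_{k+1}),$$

where we set $z_1=1$ and omit the last two terms when $k=N$. Hence

$$c_t(s_k)+e_t\le(1-z_k)(q_k)_++4N\alpha\qquad(t<T_k).\tag{6}$$

**Step 4: recovery under light traffic.** Put $S_k=\sum_{t<T_k}h_t$. For $k\ge2$ and $t<T_k$, Step 2 and (3) give

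$$c_t(\bar s_k)+e_t\ge E_{k-1}-5\alpha\ge\max\{q_k,-6\alpha\}.$$

By (4), each increment of $\psi(y_k)$ is at least $\frac12h_t(1-z_k)(q_k)_+-12K^2\alpha h_t$. Its total increase is at most $3/\alpha$. Thus

$$\sum_{t<T_k}h_t(1-z_k)(q_k)_+\le\frac6\alpha+24K^2\alpha S_k .$$

At time $T_k$, the quantity $\varphi(x_k)$ exceeds its initial value. Summing (4) and using (5) and (6),

$$0<-\frac{\Delta}4S_{k-1}+\frac{12K^2}\alpha+(48K^4+8NK^2)\,\alpha S_k .$$

It follows that

$$S_{k-1}\le\frac{96NK^2}\alpha+256N^2K^4\alpha\,S_k\le\frac{96NK^2}\alpha+\frac{S_k}4.\tag{7}$$

At level 1, $\varphi(x_1)$ must increase by at least $1/\alpha$. So (4) and (6) give $S_1\ge1/(8NK^2\alpha^2)\ge192NK^2/\alpha$. Now (7) yields $S_k\ge2S_{k-1}$ for every $k\ge2$. Hence $S_N>2^N$, which contradicts $S_N\le T_N\le2^N$. ∎

**Proof of Remark 4.** At $s_1$, action $a\in\{0,1\}$ pays $a$ and stops. At $s_2$, action 1 leads to $s_1$, while action 0 pays $3/4$ and stops. Use the uniform start distribution and the uniform initial policy.

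The first step sends the logit of $s_2$ to $-\eta_1/16$. While this logit stays below $1-\eta_1/16$, all its gradients are at most $e^{1-\eta_1/16}$, and so is its momentum. Each further step raises it by at most $2\eta_1e^{1-\eta_1/16}\le2^{-N}$. The value of $s_2$ therefore stays close to $3/4$ for $2^N$ steps, while $V^*(s_2)=1$. ∎

## B Notations and Useful Lemmas

By Markov's inequality and the Markov property, under every policy,

$$\Pr(\text{the episode has more than }k\text{ steps})\le2^{-\lfloor k/(2H)\rfloor}.\tag{8}$$

**Lemma B.1.**

1. *$V_\theta$, $Q_\theta$ and $A_\theta$ are $9H$-Lipschitz, and $\log\pi_\theta$ is $2$-Lipschitz.*
2. *$\rho_\theta(s)$ is $O(H^2)$-Lipschitz. The derivative of $\log\rho_\theta(s)$ in any unit direction is $O\big(H\log(2H/\rho_\theta(s))\big)$.*
3. *If $\pi_\theta\ge e^{-D}/|\mathcal A|$ everywhere, then $\rho_\theta(s)\ge\frac12\rho_{\min}e^{-Dk_0}$, where $k_0=O(H\log(2H/\rho_{\min}))$.*

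*Proof.* The claim about $\log\pi$ is immediate. We have $\sum_a\pi|A|\le2+\tau\log|\mathcal A|\le3$ and $\sum_s\rho(s)\le H$. Applying (2) to a point mass $\mu$ shows that $V$, and hence $Q$, is $3H$-Lipschitz. The bound for $A$ follows.

Next, $\rho(s)=\sum_k\Pr(s_k=s)$, and the probability of a path to $s_k$ contains $k$ policy factors. So the derivative of $\rho(s)$ is at most $\sum_k2k\Pr(s_k=s)$ in absolute value. By (8), this is $O(H^2)$. Splitting the sum at a large multiple of $H\log(2H/\rho(s))$ gives the second bound.

Finally, by (8), paths of length at most $k_0$ contribute at least $\rho_{\min}/2$ to $\rho_0(s)$. Under $\pi_\theta$, each of them loses a factor of at most $e^{Dk_0}$. ∎

**Lemma B.2.** *Suppose $9H\|h\|\le\delta_0$, and $h(s,a)A_\theta(s,a)\ge0$ whenever $|A_\theta(s,a)|\ge\delta_0$. Then $V_{\theta+h}\ge V_\theta-2H\delta_0\|h\|$ at every state.*

*Proof.* Along the segment from $\theta$ to $\theta+h$, each advantage changes by at most $\delta_0$. So $hA\ge-2\delta_0\|h\|$ in every coordinate. Integrate (2) with $\mu$ a point mass. ∎

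Let $\mathcal TV(s)=\tau\log\sum_a\exp\big((r+PV)(s,a)/\tau\big)$ be the Bellman operator. For $\tau=0$ it is $\max_a(r+PV)(s,a)$. From now on,

$$R=2H\lceil\log_2(4/\delta)\rceil,\qquad\delta_1=\frac{\delta}{8H}.$$

**Lemma B.3.** *If $V^{(0)}\ge0$ and $V^{(j+1)}\ge\mathcal TV^{(j)}-4\delta_1$ for all $j<R$, then $V^{(R)}\ge V^*-\delta$.*

*Proof.* Let $P_*$ be the transition matrix of an optimal policy. Then $V^*-V^{(j+1)}\le P_*(V^*-V^{(j)})+4\delta_1$. By (8), the final error is at most $2\cdot2^{-R/(2H)}+4H\delta_1\le\delta$. ∎

The next two lemmas concern one coordinate of Adam, with $\beta_1\le\beta_2$. The second part of Lemma B.4 follows the argument of Xie and Li (2024).

**Lemma B.4.** *Suppose $m_0^2\le v_0$. Then $|u_t|\le\sqrt{(1-\beta_1)/b}$. If $\log(v_t+\epsilon^2)$ stays in an interval of length $\Lambda$ for $0\le t\le T$, then every interval $I\subset[1,T]$ satisfies*

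$$\sum_{t\in I}|u_t|\le\sum_{t\in I}\frac{1+u_t^2}2\le|I|+\frac{\Lambda}{2b}.$$

*Proof.* Set $g_t^2=v_t=v_0$ for $t\le0$. By Jensen's inequality,

$$m_t^2\le(1-\beta_1)\sum_{j\ge0}\beta_1^jg_{t-j}^2\le\frac{1-\beta_1}b\,v_t .$$

This proves the first claim.

Put $\tilde v_t=v_t+\epsilon^2$ and $\omega_j=(1-\beta_1)\beta_1^{j-1}$. Substituting $g_t^2\le(\tilde v_t-\beta_2\tilde v_{t-1})/b$ into the middle expression gives

$$u_t^2\le1+\frac{\beta_2-\beta_1}b\sum_{j\ge1}\omega_j\Big(1-\frac{\tilde v_{t-j}}{\tilde v_t}\Big)\le1+\frac{\beta_2-\beta_1}b\sum_{j\ge1}\omega_j\log\frac{\tilde v_t}{\tilde v_{t-j}} .$$

Summed over $I$, the $j$-th logarithm telescopes to at most $j\Lambda$. Finally, $(\beta_2-\beta_1)\sum_jj\omega_j\le1$. ∎

**Lemma B.5.** *There is an absolute constant $c_1>0$ with the following property. Let $m_0=g_1$, $v_0=g_1^2$, and $g_j=\lambda_jA_j$ with $\lambda_j>0$. Suppose that $\log\lambda_j$ and $A_j$ change by at most $\omega$ per step up to time $t$. Let $\delta_0,\zeta\in(0,1]$. If*

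$$|A_t|\ge\delta_0,\qquad\omega\le c_1\zeta\delta_0b,\qquad\epsilon\le c_1\zeta|g_t|,$$

*then $|u_t-\operatorname{sign}A_t|\le\zeta$.*

*Proof.* Set $g_j=g_1$ for $j\le0$, and put $\omega'=2\omega/\delta_0$. Then

$$|g_{t-j}/g_t-1|\le e^{j\omega}(1+j\omega/\delta_0)-1\le e^{j\omega'}-1 .$$

For $\beta\in\{\beta_1,\beta_2\}$, we have $(1-\beta)\sum_j\beta^j(e^{2j\omega'}-1)=O(\omega'/b)$. Hence $m_t/g_t$ and $v_t/g_t^2$ are both $1+O(c_1\zeta)$. ∎

## C Proof of Theorem 3.1

### C.1 Roadmap and parameters

We first prove the invariant of Section 5. We then show that values almost never decrease. Finally, we show that every round performs a Bellman update.

Choose $M$ such that

$$M\ge\frac{18G\Lambda}{\mu_{\min}\delta_1^2},\qquad\text{where}\quad\Lambda=\log\frac{G^2}{v_{\min}}+2R\big(2\log(24M)+3\big).\tag{9}$$

Since $\Lambda$ is logarithmic in $M$, a polynomial $M$ suffices. For a small absolute constant $c_2$, define

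$$\delta_0=\frac{\delta_1}{4H|\mathcal S|M\Lambda},\qquad\xi=\frac{c_2\mu_{\min}\delta_0}G,\qquad N_{\rm bad}=\frac{|\mathcal S|\Lambda}\xi .$$

None of these numbers depends on $b$, and $|\mathcal S|\le1/\mu_{\min}$.

Put $\ell=n\lceil b^{-1/4}\rceil$ and $\kappa=M\sqrt b$. As $b\to0$, we have $\ell\to\infty$ and $\ell\kappa\to0$ at polynomial rates. So there is a polynomial $B$ such that $b\le1/B$ and $\epsilon\le e^{-B}$ imply

$$\begin{gathered}\ell\ge\frac1{\xi(1-\beta_1)},\qquad(N_{\rm bad}+1)\,\ell\,(9H\kappa+b)\le\xi,\\ \frac{2|\mathcal S|\Lambda}b\,e^{-\ell\xi^2/2}\le\delta,\qquad\epsilon\le\xi e^{-\Lambda/2}.\end{gathered}\tag{10}$$

In particular, $\beta_1\le\beta_2$ and $8\kappa\le1-\beta_1$. By Lemma B.4, $\|\theta_{t+1}-\theta_t\|\le\kappa$.

Divide time into *blocks* of $\ell$ steps. A *round* has $W$ steps, where $W$ is a multiple of $\ell$ with $bW-2\log(24M)\in[2,3]$. Let $T=RW$. Then $2bT\le\Lambda$. Since $v_t\ge\beta_2^tv_{\min}$ and $\beta_2\ge e^{-2b}$,

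$$G^2e^{-\Lambda}\le v_t\le G^2\qquad(0\le t\le T).\tag{11}$$

At each state the two coordinates have opposite updates. We write $m_t,v_t,u_t$ for those of action 1, so that $x_{t+1}=x_t+2\eta u_t$.

### C.2 The invariant

**Lemma C.1.** *At every state and throughout the run,*

$$|m_t|\le2Gw_t,\qquad\sqrt{v_{t-1}}\le24MG\,w_t,\qquad|x_t|\le\Lambda .$$

*Proof.* Since $\log w$ is $1$-Lipschitz in $x$, we have $w_{t-1}\le e^{2\kappa}w_t$. Starting from $|m_0|\le Gw_1$, induction gives

$$|m_t|\le(2\beta_1e^{2\kappa}+1-\beta_1)\,Gw_t\le2Gw_t .$$

It follows that

$$\frac1{w_{t+1}}\le\frac{1+2|x_{t+1}-x_t|}{w_t}\le\frac1{w_t}+\frac{8\eta G}{\sqrt{v_t}} .$$

Put $Y_t=\sqrt{v_{t-1}}/w_t$, so $Y_1\le G$. Multiplying the last display by $\sqrt{v_t}$ gives

$$Y_{t+1}\le\sqrt{(1-b)Y_t^2+bG^2}+8MbG .$$

If $Y_t\le24MG$, the square root is at most $24MG(1-3b/8)=24MG-9MbG$. Hence $Y_{t+1}\le24MG$.

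Finally, (11) gives $e^{|x_t|}\le1/w_t\le24Me^{\Lambda/2}\le e^\Lambda$. ∎

### C.3 Values almost never decrease

For a block $I$ starting at $t_0$, we claim that at every state

$$\frac1\ell\sum_{t\in I}\hat c_t=\rho_{t_0}q_{t_0}+O(G\xi).\tag{12}$$

Under shuffling, $I$ consists of whole epochs and $\theta$ moves by at most $\ell\kappa$. So (12) follows from the Lipschitz condition.

Under sampling, $\rho q$ changes by $O(H^2\ell\kappa)=O(G\xi)$ within the block. By the Azuma–Hoeffding inequality, the average noise exceeds $G\xi$ with probability at most $2e^{-\ell\xi^2/2}$. By (10), with probability at least $1-\delta$, (12) holds for all blocks and states. We work on this event.

Call a block *bad* if, at some state, $\log(v_t/\beta_2^t)$ increases by more than $\xi$ within it. This sequence is nondecreasing, and its total increase is at most $\Lambda$. So there are at most $N_{\rm bad}$ bad blocks.

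On a good block, (10) and (11) give

$$\sqrt{v_t}+\epsilon=(1+O(\xi))\sqrt{v_{t_0}},\qquad w_t=(1+O(\xi))w_{t_0}.$$

Also $m_t=g_t-\frac{\beta_1}{1-\beta_1}(m_t-m_{t-1})$, so by Lemma C.1 and (10),

$$\sum_{t\in I}m_t=\sum_{t\in I}g_t+O(\ell\xi Gw_{t_0}).$$

Together with (12), these estimates yield

$$x_{t_0+\ell}-x_{t_0}=\frac{2\eta\ell w_{t_0}}{\sqrt{v_{t_0}}}\big(\rho_{t_0}q_{t_0}+O(G\xi)\big).$$

For small $c_2$, the error term is at most $\mu_{\min}\delta_0/2$. Thus, on a good block with $|q_{t_0}|\ge\delta_0$,

$$\operatorname{sign}(q_{t_0})\,(x_{t_0+\ell}-x_{t_0})\ge\eta\ell\,\mu_{\min}|q_{t_0}|\,\frac{w_{t_0}}{\sqrt{v_{t_0}}}.\tag{13}$$

The two advantages are $\pi(0|s)q$ and $-\pi(1|s)q$. So Lemma B.2 applies to the displacement over any good block. By Lemma B.4, each coordinate travels a total distance of at most $\eta(T+\Lambda/(2b))\le M\Lambda$.

The good blocks therefore lower any value by at most $2H\delta_0|\mathcal S|M\Lambda=\delta_1/2$ in total. The bad blocks lower it by at most $9H\kappa\ell N_{\rm bad}\le\delta_1/2$. Hence, for block boundaries $t\le t'$,

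$$V_{t'}\ge V_t-\delta_1,\qquad Q_{t'}\ge Q_t-\delta_1.\tag{14}$$

### C.4 Each round performs a Bellman update

Fix a state $s$ and a round starting at $t_0$. By symmetry, assume that action 1 maximizes $Q_{t_0}(s,\cdot)$. We claim that some block boundary $t\in[t_0,t_0+W]$ satisfies

$$q_t<\delta_1\qquad\text{or}\qquad x_t>\log(1/\delta_1).\tag{15}$$

Suppose not. By (13), $x$ increases over every good block of the round. By (10), $x_j\le x_t+1$ whenever $t_0\le j\le t$ and $t$ is a block boundary of the round.

If $x_t\le0$, this gives $w_j\le e\,w_t$. If $0<x_t\le\log(1/\delta_1)$, then $w_t\ge\delta_1/4\ge\delta_1w_j$. In both cases $w_j\le3w_t/\delta_1$. By Lemma C.1,

$$\sqrt{v_t}\le\beta_2^{(t-t_0)/2}\sqrt{v_{t_0-1}}+G\max_{t_0\le j\le t}w_j\le\big(24Me^{-b(t-t_0)/2}+1\big)\frac{3Gw_t}{\delta_1}.$$

Once $b(t-t_0)\ge2\log(24M)$, we obtain $w_t/\sqrt{v_t}\ge\delta_1/(6G)$.

At least $2/b$ steps of the round remain. By (10), at least $1/b$ of them lie in complete good blocks. So by (13) and (9), $x$ increases during the round by at least

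$$\frac{M\mu_{\min}\delta_1^2}{6G}-1\ge3\Lambda-1>2\Lambda .$$

This contradicts $|x|\le\Lambda$ and proves (15).

At a time satisfying (15),

$$V_t(s)=Q_t(s,1)-\pi_t(0|s)\,q_t\ge Q_t(s,1)-\delta_1 .$$

Applying (14) twice gives $V_{t_0+W}(s)\ge\mathcal TV_{t_0}(s)-3\delta_1$. This holds for every state and every round, so Lemma B.3 completes the proof. ∎

## D Proofs of Theorem 3.2 and Proposition 3.4

### D.1 Proof of Theorem 3.2

**Parameters.** Use rounds of $W=\lceil45|\mathcal A|/(\tau\eta)\rceil$ steps, and let $T=RW$. Then $\eta T\le\Theta:=46R|\mathcal A|/\tau$. Put

$$D=\frac3\tau+3,\qquad\zeta=\frac1\Theta,\qquad\delta_0=\frac{\delta_1\sqrt b}{2H\Theta},\qquad\kappa=\frac\eta{\sqrt b}.$$

By Lemma B.4, each coordinate moves by at most $\kappa$ per step.

Let $\Omega$ be the convex set on which $|\theta(s,a)-\theta(s,a')|\le D$ for all $s,a,a'$. By Lemma B.1, on $\Omega$ we have $\rho\pi\ge\lambda_{\min}$, and both $\log(\rho\pi)$ and $A$ are $L$-Lipschitz. Here $L\ge9H$ and $\log(1/\lambda_{\min})$ are polynomial in the quantities listed in the theorem.

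Since $|g_t|\le3H$, Lemma B.4 applies with $\Lambda=\log(1+9H^2/\epsilon^2)$. A polynomial $B$ ensures

$$\epsilon\le c_1\zeta\delta_0\lambda_{\min},\qquad L\kappa\le c_1\zeta\delta_0b,\qquad3\kappa\le\delta_1,\qquad\eta\Lambda\le b .$$

So, as long as the iterates have stayed in $\Omega$, Lemma B.5 gives

$$|A_t(s,a)|\ge\delta_0\quad\Longrightarrow\quad|u_t(s,a)-\operatorname{sign}A_t(s,a)|\le\zeta.\tag{16}$$

**Step 1: two speed limits.** By Lemma B.4, over $k$ consecutive steps any logit rises by at most $\eta k+\frac12$.

By (2), $\sum_am_t(s,a)=0$. So at each step some action in each state has $u_t\le0\le\frac{1+u_t^2}2-\frac12$. Averaging Lemma B.4 over the actions, the mean logit of a state rises over $k$ steps by at most

$$\eta k\Big(1-\frac1{2|\mathcal A|}\Big)+\frac12.\tag{17}$$

**Step 2: the iterates stay in $\Omega$.** Suppose this holds before time $t\le T+1$. Fix $s,a,a'$, and let $t_0\le t$ be the last time at which $\theta(s,a')-\theta(s,a)\le3/\tau$. Such a time exists by the initialization.

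At later times, $-\tau\log\pi(a|s)\ge3$, so $A(s,a)\ge1$. By (16), $\theta(s,a)$ then rises by at least $\eta(1-\zeta)$ per step. Using the first speed limit for $a'$,

$$\theta_t(s,a')-\theta_t(s,a)\le\frac3\tau+2\kappa+\eta\zeta T+\frac12\le D .$$

So (16) holds throughout the run. By Lemma B.2, the total decrease of any value is at most $2H\delta_0\kappa T\le\delta_1$. Thus (14) holds for all $t\le t'\le T+1$.

**Step 3: each round performs a Bellman update.** Fix $s$ and a round starting at $t_0$. Suppose that $V_t(s)<\mathcal TV_{t_0}(s)-3\delta_1$ throughout the round. Define

$$y_t(a)=Q_{t_0}(s,a)-\tau\theta_t(s,a),\qquad Y_t=\max_ay_t(a),\qquad Z_t=\sum_ae^{\theta_t(s,a)} .$$

Then

$$\mathcal TV_{t_0}(s)=\tau\log\sum_ae^{\theta_t(s,a)+y_t(a)/\tau}\le Y_t+\tau\log Z_t .$$

If $y_t(a)\ge Y_t-\delta_1$, then (14) gives

$$A_t(s,a)\ge y_t(a)+\tau\log Z_t-\delta_1-V_t(s)\ge\delta_1 .$$

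By (16), such a $y_t(a)$ falls by at least $\tau\eta(1-\zeta)$. Every other action has $y_{t+1}(a)\le Y_t-\delta_1+\tau\kappa\le Y_t-\tau\eta$, because $\tau\le3/2$. Therefore $Y_{t+1}\le Y_t-\tau\eta(1-\zeta)$.

Now $Y_t+\tau\min_a\theta_t(s,a)\in[0,2]$. So over the round, the smallest logit rises by at least $\eta W(1-\zeta)-2/\tau$. By Step 2, the mean logit rises by at least this amount minus $D$. Comparing with (17) and using $\zeta\le1/(4|\mathcal A|)$,

$$\frac{\eta W}{4|\mathcal A|}\le\frac5\tau+\frac72\le\frac{11}\tau .$$

This contradicts the choice of $W$.

Hence $V_t(s)\ge\mathcal TV_{t_0}(s)-3\delta_1$ at some time in the round. By (14), $V_{t_0+W}(s)\ge\mathcal TV_{t_0}(s)-4\delta_1$. Lemma B.3 completes the proof. ∎

### D.2 Proof of Proposition 3.4

We use the notation of Appendix A. Apply Lemma B.5 to the gradient at $s_k$, with

$$\lambda=\rho w,\qquad A=\alpha^4q_k,\qquad\delta_0=\frac{\alpha^4\Delta}2,\qquad\zeta=\frac12 .$$

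Episodes have at most $N+1$ steps, so $\log\lambda$ and $A$ are $O(N)$-Lipschitz. We may therefore take $\omega=O(N\eta/\sqrt b)=O(N\alpha^6b)$, which satisfies the hypothesis of the lemma.

For $t<T_{k-1}$, (3) gives $q_k\le\alpha-\Delta\le-\Delta/2$. So $x_k$ falls by at least $\eta$ per step. At time $T_{k-1}$, it is at least $\eta(T_{k-1}-1)$ below its initial value.

By Lemma B.4, it rises by at most $2\eta U$ per step. Therefore

$$T_k-1\ge\Big(1+\frac1{2U}\Big)(T_{k-1}-1).$$

Since $T_1\ge2$, we get $T_N>(1+\frac1{2U})^{N-1}$. The policy is stuck at all times before $T_N$. ∎
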